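# On the Learnability of Piecewise-Testable Languages from Random Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A shuffle ideal is a language closed under the insertion of letters, and the Boolean combinations of shuffle ideals are the piecewise-testable languages. An ideal with one generator is known to be efficiently learnable from uniformly random strings. We study the whole family, with no bound on the number of generators, when examples have uniformly random letters from a fixed alphabet and a Poisson length of mean $n$.

Every level of the Boolean hierarchy over the shuffle ideals has a critical error rate strictly between $0$ and $1/2$. For large $n$, any constant error above this rate is attainable from a constant number of examples. Any positive constant error below it requires $\exp(\Omega(\sqrt n))$ examples or membership queries, and is attainable in time $\exp(O(\sqrt n\log n))$. For the shuffle ideals over $s$ letters the critical rate is $\frac1\pi\arctan\sqrt{s-1}$, which is exactly $1/4$ in the binary case. For statistical query learners, the lower bound holds even when the target has an automaton with $O(n^2)$ states.

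**Keywords:** PAC learning, statistical queries, piecewise-testable languages, shuffle ideals, subsequences, isoperimetric inequalities

## 1. Introduction

Which regular languages can be learned from random examples? In the PAC model of Valiant (1984), the full class is cryptographically hard (Kearns and Valiant, 1994), although membership queries make it learnable in time polynomial in the size of the automaton (Angluin, 1987). Work on passive learning has therefore concentrated on structured subclasses and on particular distributions.

One prominent subclass consists of the piecewise-testable languages of Simon (1975), in which membership depends on the presence or absence of finitely many subsequences. Kontorovich et al. (2008) showed that these languages are linearly separable under a subsequence kernel, and obtained guarantees in terms of the margin. Angluin et al. (2013) sought PAC guarantees for their building blocks, the *principal* shuffle ideals, each consisting of the supersequences of one string. They proved hardness for general distributions and gave a polynomial time algorithm for the uniform distribution. Chen (2014) extended the positive result to further distributions. Mousawi et al. (2026) studied exact learning with queries for ideals with several generators. To our knowledge, the complexity of learning the whole family from random strings has not been determined.

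The corresponding question for monotone Boolean functions is well understood. Bshouty and Tamon (1996) learn them to error $\varepsilon$ under the uniform distribution in time $n^{O(\sqrt n/\varepsilon)}$. Blais et al. (2015) give nearly matching upper and lower bounds for functions with a bounded number of alternations. With polynomially many examples, the best possible error is $1/2-\Theta(\log n/\sqrt n)$ (Blum et al., 1998; O'Donnell and Wimmer, 2013). So no constant error below $1/2$ comes cheaply.

We develop this theory for the subsequence order, and the answer is different. The lengths of the examples must vary for the question to be meaningful, because every set of strings of one length is a slice of some shuffle ideal. We take uniformly random letters and a Poisson length of mean $n$. Then every binary shuffle ideal can be learned to any constant error above $1/4$ from $O(1)$ examples, whereas any constant error below $1/4$ costs $\exp(\Omega(\sqrt n))$ in the worst case. The same jump occurs, at some critical error, for every fixed alphabet and every level of the Boolean hierarchy.

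In Section 3 we show that the density of a principal ideal grows more slowly with length than that of any other ideal. This yields a learner that approaches the critical error while looking only at lengths (Theorem 6). We also learn level $d$ to error $\varepsilon$ in time $(n/\varepsilon)^{O(d\sqrt n/\varepsilon)}$ (Theorem 7), and give a bound for ideals with $k$ generators at a fixed length (Theorem 8).

In Section 4 we prove the main result: the critical error cannot be beaten by a constant with $\exp(o(\sqrt n))$ queries (Theorem 9). The hard targets contain about $\sqrt n$ secret tables, each of which can delay a greedy matching by a single letter. We show that these small delays suffice to conceal almost all of the variation in the time at which the matching ends. In Section 5 we show that, for sufficiently small $\varepsilon\ge d/\sqrt n$, the exponent in Theorem 7 is optimal up to a factor $O(\log n)$.

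## 2. Preliminaries

Fix an alphabet $\Sigma$ of size $s\ge2$ and put $\sigma=\sqrt{s-1}$. Implied constants may depend on $s$. We write $u\sqsubseteq x$ when $u$ is a subsequence of $x$. A *factor* of $x$ is a contiguous substring. The standard normal distribution function is $\Phi$, and $Y,Z$ are independent standard normal variables.

A *shuffle ideal* is a language $I$, possibly empty, such that $x\in I$ and $x\sqsubseteq y$ imply $y\in I$. The *principal* ideal generated by $u$ is $\text{Ш}(u)=\{x:u\sqsubseteq x\}$. Every shuffle ideal is a finite union of principal ones (Higman, 1952). The piecewise-testable languages are the Boolean combinations of shuffle ideals.

Level $d$ of the Boolean hierarchy is the class $\mathcal C_d$ of symmetric differences $I_1\oplus\cdots\oplus I_d$ of $d$ shuffle ideals. Thus $\mathcal C_1$ is the class of all shuffle ideals. The following facts are standard (compare Stern, 1985).

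**Lemma 1** *Every language in $\mathcal C_d$ has a representation with $I_1\supseteq\cdots\supseteq I_d$. Every Boolean combination of $k$ shuffle ideals lies in $\mathcal C_{k+1}$. Hence $\bigcup_d\mathcal C_d$ is the class of piecewise-testable languages.*

**Proof** For the first claim, replace $I_j$ by the set of strings lying in at least $j$ of the given ideals.

For the second, call the language $L$. Let $a(x)$ be the greatest length of a chain $x_1\sqsubseteq\cdots\sqsubseteq x_j$ of subsequences of $x$ in which $x_i\in L$ exactly for odd $i$. Each step of such a chain enters a new ideal, so $a(x)\le k+1$. Moreover $x\in L$ if and only if $a(x)$ is odd, since otherwise $x$ could be appended to a longest chain. So $L$ is the symmetric difference of the ideals $\{x:a(x)\ge j\}$ for $1\le j\le k+1$. ■

For a shuffle ideal $I$ and a finite or infinite string $x$, let $T_I(x)$ be the length of the shortest prefix of $x$ in $I$, or $\infty$ if there is none.

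**Lemma 2** *Let $I$ and $I'$ be shuffle ideals.*

*(a) The concatenation $II'$ is a shuffle ideal. A string $x$ belongs to it if and only if $x\in I$ and removing the first $T_I(x)$ letters leaves a string in $I'$.*

*(b) For every nonincreasing $H:\mathbb N\to[-\infty,\infty]$, the language*
$$I[H]=\{x\in I:\ |x|-T_I(x)\ge H(|x|)\}$$
*is a shuffle ideal.*

**Proof** A letter inserted into $yz$ is inserted into $y$ or into $z$, so $II'$ is an ideal. Shortening $y$ to its shortest prefix in $I$ replaces $z$ by a supersequence, which proves (a). Inserting a letter into $x\in I$ increases $T_I(x)$ by at most one. Thus $|x|-T_I(x)$ does not decrease and $H(|x|)$ does not increase, which proves (b). ■

Let $X$ be an infinite string of independent uniform letters, and let $N$ be an independent Poisson variable with integer mean $n$. Except in Theorem 8, examples are distributed as $x=X_1\cdots X_N$. We call this distribution $P_n$. Stirling's formula gives $\Pr[N=m]\le1/\sqrt{2\pi n}$ for all $m$. The *density* of a language $L$ at length $m$ is
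$$p_L(m)=|L\cap\Sigma^m|/s^m.$$

An algorithm *learns a class to error $\varepsilon$* if, for every target in the class, with probability at least $2/3$ it outputs a hypothesis of error at most $\varepsilon$. Hypotheses are unrestricted, and labels are $\pm1$. We consider two kinds of access.

* A *query learner of cost $Q$* uses at most $Q$ random examples and membership queries in total.
* An *SQ learner of cost $Q$* makes at most $Q$ statistical queries (Kearns, 1998). Each returns the expectation of a $[-1,1]$-valued function of a labeled example, with an arbitrary error of at most $1/Q$.

Our lower bounds place no restriction on running time. They use the following standard conversion. A learner of either kind with cost $Q$ and error $\varepsilon$ yields one with cost $Q\cdot\mathrm{poly}(1/\gamma)$ and *expected* error at most $\varepsilon+\gamma$. To obtain it, run the learner $O(\log(2/\gamma))$ times, estimate the error of each hypothesis to within $\gamma/4$, and keep the best.

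## 3. Learning from Random Strings

We first determine how well membership can be predicted from length alone. We then turn to arbitrary accuracy.

### 3.1 Principal Ideals Grow Most Slowly

For an integer $\ell$, let $B_m(\ell)=\Pr[\mathrm{Binom}(m,1/s)\ge\ell]$. For $\ell\ge0$ this is the density at length $m$ of any principal ideal whose generator has length $\ell$ (Angluin et al., 2013). Extend $B_m$ to real $\ell$ by linear interpolation. Then, for all real $\ell$,
$$B_{m+1}(\ell)=\tfrac1sB_m(\ell-1)+\left(1-\tfrac1s\right)B_m(\ell).\tag{1}$$

**Theorem 3** *Let $I$ be a shuffle ideal and let $\ell\ge0$ be real. If $p_I(m)\ge B_m(\ell)>0$, then $p_I(m')\ge B_{m'}(\ell)$ for all $m'\ge m$.*

For the binary alphabet, exact shadow theorems in the subsequence order are due to Danh and Daykin (1997) and Ahlswede and Cai (1997). We give a direct proof of the form needed here for every alphabet, by an induction in the style of Frankl (1984).

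**Proof** The function $B_m$ decreases strictly from $1$ to $0$ on $[0,m+1]$. Define an increasing function $F_m$ on $[0,1]$ by $F_m(B_m(\ell))=B_{m+1}(\ell)$ for $\ell\in[0,m+1]$. On the piece corresponding to $\ell\in[j,j+1]$, its slope is
$$\left(1-\frac1s\right)\frac{m+1}{m+1-j}.$$
This increases with $j$, and larger $j$ corresponds to smaller arguments, so $F_m$ is concave. It suffices to prove, for every shuffle ideal $I$, that
$$p_I(m)>0\quad\Longrightarrow\quad p_I(m+1)\ge F_m(p_I(m)).\tag{2}$$

We use induction on $m$. For $m=0$ the hypothesis forces $I=\Sigma^*$. Let $m\ge1$ and $p=p_I(m)>0$. Since $p\ge s^{-m}$, we have $p=B_m(\ell)$ for some $\ell\in[0,m]$. Put $t_0=B_{m-1}(\ell)$ and $t_1=B_{m-1}(\ell-1)$. Then
$$F_{m-1}(t_0)=p,\qquad F_{m-1}(t_1)=B_m(\ell-1),\qquad s(p-t_0)=t_1-t_0.$$

For $a\in\Sigma$, the language $I_a=\{y:ay\in I\}$ is a shuffle ideal containing $I$. Let $y_a=\max(0,\,p_{I_a}(m-1)-t_0)$. The numbers $p_{I_a}(m-1)$ have average $p$, so $\sum_a y_a\ge t_1-t_0$. Furthermore,
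$$p_{I_a}(m)\ge F_{m-1}(t_0+y_a).$$
When $y_a=0$ this follows from $I_a\supseteq I$, and otherwise it follows from the induction hypothesis.

The function $g(y)=F_{m-1}(\min(1,t_0+y))-p$ is concave and nondecreasing for $y\ge0$, with $g(0)=0$. It is therefore subadditive. Using (1) in the last step,
$$p_I(m+1)=\frac1s\sum_a p_{I_a}(m)\ \ge\ p+\frac1s\sum_a g(y_a)\ \ge\ p+\frac{g(t_1-t_0)}s=B_{m+1}(\ell).$$
This proves (2). ■

### 3.2 The Critical Error

Let $h=(h_1,\dots,h_d)$ be a tuple of nonincreasing functions from $\mathbb R$ to $[-\infty,\infty]$, and put
$$q_h(t)=\Pr\big[\sigma Z\le t-h_j(t)\text{ for an odd number of indices }j\big].$$
The function $q_h$ has at most countably many discontinuities. Define the *critical error*
$$\alpha_{s,d}=\sup_h\ \mathbf E\min\{q_h(Y),\,1-q_h(Y)\}.$$

**Lemma 4** *For all $s\ge2$ and $d\ge1$,*
$$\frac1\pi\arctan\sqrt{s-1}=\alpha_{s,1}\le\alpha_{s,d}<\frac12.$$

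**Proof** Let $d=1$ and $t_0=\inf\{t:t\ge h_1(t)\}$. Monotonicity gives $h_1(t)\le t_0$ for $t>t_0$ and $h_1(t)\ge t_0$ for $t<t_0$. If $t_0$ is infinite, then $q_h$ is identically $0$ or $1$. Otherwise
$$\mathbf E\min\{q_h(Y),1-q_h(Y)\}\le\mathbf E\,\Phi\!\left(-\frac{|Y-t_0|}{\sigma}\right)=\frac12\Pr\big[|Y-t_0|\le\sigma|Z|\big].$$
Among intervals of a given length, the centered one has the largest normal measure. So the right side is largest at $t_0=0$, where it equals $\frac1\pi\arctan\sigma$ by rotational symmetry. The choice $h_1=0$ attains this value. Taking $h_j=\infty$ for $j>1$ shows that $\alpha_{s,1}\le\alpha_{s,d}$.

For the last inequality, choose $z$ with $\Phi(-z)=1/(4d)$. For each $j$, the set where $|t-h_j(t)|\le\sigma z$ has length at most $2\sigma z$. Outside these $d$ sets, each event in the definition of $q_h(t)$ has probability within $1/(4d)$ of $0$ or $1$, so $\min\{q_h,1-q_h\}\le1/4$. The variable $Y$ falls outside them with probability at least $2\Phi(-d\sigma z)$. Hence $\alpha_{s,d}\le\frac12-\frac12\Phi(-d\sigma z)$. ■

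The least error of a predictor for $L$ that sees only the length is
$$\beta_n(L)=\mathbf E\min\{p_L(N),\,1-p_L(N)\}.$$

**Lemma 5** *For every fixed $d$, $\ \limsup_{n\to\infty}\sup_{L\in\mathcal C_d}\beta_n(L)\le\alpha_{s,d}$.*

**Proof** Take languages $L_n\in\mathcal C_d$ along a sequence of $n$ that attains the upper limit. Write $L_n=I_{n,1}\oplus\cdots\oplus I_{n,d}$ with nested ideals. Let $m_n(t)=\lfloor n+t\sqrt n\rfloor$, and take densities at negative lengths to be zero. The functions $t\mapsto p_{I_{n,j}}(m_n(t))$ are nondecreasing. By Helly's selection theorem, along a subsequence they converge pointwise to functions $G_1\ge\cdots\ge G_d$. Put
$$h_j(t)=t-\sigma\Phi^{-1}(G_j(t)).$$

We check that $h_j$ is nonincreasing. Suppose $h_j(t)<z$ for a real number $z$, and let $t'>t$. Put $\ell_n=(n+z\sqrt n)/s$. By the central limit theorem,
$$B_{m_n(t)}(\ell_n)\longrightarrow\Phi((t-z)/\sigma)<G_j(t).$$
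So Theorem 3 applies for large $n$, and in the limit it gives $G_j(t')\ge\Phi((t'-z)/\sigma)$. That is, $h_j(t')\le z$.

Because the ideals are nested,
$$p_{L_n}(m_n(t))\longrightarrow\sum_j(-1)^{j-1}G_j(t)=q_h(t).$$
The probability densities $t\mapsto\sqrt n\Pr[N=m_n(t)]$ converge pointwise to the normal density, and hence in $L^1$ by Scheffé's lemma. Therefore $\beta_n(L_n)\to\mathbf E\min\{q_h(Y),1-q_h(Y)\}\le\alpha_{s,d}$. ■

**Theorem 6** *Fix $s$, $d$ and $\varepsilon>\alpha_{s,d}$. For all sufficiently large $n$, the class $\mathcal C_d$ is learnable to error $\varepsilon$ under $P_n$ in polynomial time from a number of examples independent of $n$. It is also learnable to this error by an SQ learner of cost independent of $n$.*

**Proof** Let $\gamma=\varepsilon-\alpha_{s,d}$ and $\eta=\gamma/(8d)$. Divide the lengths within $\sqrt{n/\eta}$ of $n$ into $O(\eta^{-3/2})$ intervals of at most $\eta\sqrt n$ integers each, and add the two tails. Each interval has probability at most $\eta$. Consider the hypotheses that assign one label to each interval.

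By the nested representation, $p_L$ has total variation at most $d$. On an interval where $p_L-1/2$ keeps its sign, a constant label is an optimal predictor from length. On any other interval, $|1-2p_L|$ is at most twice the variation of $p_L$ there. So some hypothesis has error at most $\beta_n(L)+2d\eta$. By Lemma 5, this is at most $\alpha_{s,d}+\gamma/2$ for large $n$.

For each interval, estimate the expectation of the label times the indicator of that interval, and predict its sign. The number of intervals is constant, so constant accuracy keeps the additional error below $\gamma/2$. The estimates can be obtained by statistical queries or from a constant number of examples. ■

### 3.3 Learning to Arbitrary Accuracy

Here we adapt the method of Bshouty and Tamon (1996): we bound the total influence and apply the low-degree algorithm of Linial et al. (1993).

Choose an orthonormal basis for the functions on $\Sigma$ that includes the constant $1$. Products of its members form an orthonormal basis for the functions on $\Sigma^m$. The *degree* of a product is its number of nonconstant factors. For $f:\Sigma^m\to\{\pm1\}$, let
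$$\mathrm{Inf}(f)=\sum_{t=1}^m\mathbf E\,\mathrm{Var}_t f,$$
where $\mathrm{Var}_t$ is the variance over the letter in position $t$. This quantity equals the sum of the squared coefficients of $f$ weighted by degree (O'Donnell, 2014, Chapter 8). Consequently, the squared coefficients of degree above $K$ sum to at most $\mathrm{Inf}(f)/K$.

**Theorem 7** *For all $n\ge2$, $d\ge1$ and $0<\varepsilon<1/2$, the class $\mathcal C_d$ is learnable to error $\varepsilon$ under $P_n$ in time $(n/\varepsilon)^{O(d\sqrt n/\varepsilon)}$, either from random examples or by an SQ learner of that cost.*

**Proof** Let $f$ be the label function of $I_1\oplus\cdots\oplus I_d$, and let $f_m$ be its restriction to $\Sigma^m$. Deleting position $t$ from a uniform $x\in\Sigma^m$ gives a uniform string $x^{-t}\in\Sigma^{m-1}$ with $x^{-t}\sqsubseteq x$. Thus
$$\Pr[f(x)\ne f(x^{-t})]\le c_m:=\sum_j\big(p_{I_j}(m)-p_{I_j}(m-1)\big),\qquad\sum_m c_m\le d.$$
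Resampling position $t$ does not change $x^{-t}$, so it changes the label with probability at most $2c_m$. Hence $\mathrm{Inf}(f_m)\le4mc_m$. Since $m\Pr[N=m]=n\Pr[N=m-1]\le\sqrt{n/(2\pi)}$, we obtain
$$\mathbf E\,\mathrm{Inf}(f_N)\le2d\sqrt n.$$

Let $K=\lceil8d\sqrt n/\varepsilon\rceil$ and $M=\lceil4n/\varepsilon\rceil$. Discard the lengths that are at least $M$ or have probability below $\varepsilon/(4M)$. Their total probability is at most $\varepsilon/2$. At each remaining length, estimate all coefficients of degree at most $K$ with total squared error at most $\varepsilon/4$, and predict the sign of the resulting expansion.

The probability of a wrong sign is at most the mean squared error of the expansion. The overall error is therefore at most $\varepsilon/2+\varepsilon/4+2d\sqrt n/K\le\varepsilon$. There are $(sM)^{O(K)}$ coefficients, and the basis functions involved are bounded by $s^{K/2}$. So $(sM)^{O(K)}$ examples, or an SQ learner of that cost, suffice. ■

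At a single length the total influence of an ideal can be of order $n$. It is smaller when the number of generators is bounded. The next proof carries an argument of Kane (2014) for halfspaces over to greedy matching.

**Theorem 8** *Under the uniform distribution on $\Sigma^n$, with $n\ge2$, unions of $k$ principal shuffle ideals are learnable to error $\varepsilon$ in time $n^{O(\sqrt{n\log(k+1)}/\varepsilon)}$, either from random examples or by an SQ learner of that cost.*

**Proof** Let $U_i$ be the union of the first $i$ ideals, and let $S_i=U_i\setminus U_{i-1}$. Extend the $i$th generator to an infinite string and match it greedily against $x$. Let $w_{i,t}$ be the letter awaited at position $t$. It depends only on $x_1\cdots x_{t-1}$, so $M_i=\sum_t\mathbf 1[x_t=w_{i,t}]$ has distribution $\mathrm{Binom}(n,1/s)$.

Fix all letters except $x_t$, leaving $s$ strings. The $i$th ideal contains none of them, all of them, or only the one with $x_t=w_{i,t}$. We claim that
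$$\mathrm{Var}_t\mathbf 1_{U_i}-\mathrm{Var}_t\mathbf 1_{U_{i-1}}\le\mathbf E_{x_t}\Big[\mathbf 1_{S_i}\big(\mathbf 1[x_t=w_{i,t}]-1/s\big)\Big].$$
Suppose $U_{i-1}$ contains $j$ of the $s$ strings.

* If no string is added, both sides vanish.
* If only the string with $x_t=w_{i,t}$ is added, the two sides are $(s-2j-1)/s^2$ and $(s-1)/s^2$.
* Otherwise $U_i$ contains all $s$ strings, and the left side is $-j(s-j)/s^2$. The right side is $0$ when $j=0$, and at least $-(s-j)/s^2$ when $j\ge1$.

Now take expectations and sum over $t$ and $i$. The sets $S_i$ are disjoint, so the label function $f$ satisfies
$$\mathrm{Inf}(f)\le4\,\mathbf E\max\{0,\,M_1-n/s,\dots,M_k-n/s\}\le\sqrt{8n\ln(k+1)}.$$
The last step is the usual bound on the maximum of subgaussian variables with variance proxy $n/4$. Estimating the low-degree coefficients as in Theorem 7 completes the proof. ■

## 4. Learning Below the Critical Error Is Hard

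The learner of Theorem 6 never inspects a letter. We now show that, in the worst case, inspecting letters gives no constant advantage until the cost is exponential in $\sqrt n$.

**Theorem 9** *Fix $s$, $d$ and $\varepsilon<\alpha_{s,d}$. There is $c>0$ such that, for all sufficiently large $n$, every query learner and every SQ learner that learns $\mathcal C_d$ to error $\varepsilon$ under $P_n$ has cost at least $\exp(c\sqrt n)$. For SQ learners this holds even for targets with deterministic automata of $O(n^2)$ states, and of $O(n)$ states when $d=1$.*

We describe a random target, prove two lemmas about it, and then prove the theorem.

### 4.1 Constructing the Targets

For a *table* $\varphi:\Sigma^D\to\{0,1\}$, define
$$G_\varphi=\{y:|y|>D\}\ \cup\ \{y\in\Sigma^D:\varphi(y)=0\}.$$
This is a shuffle ideal for every $\varphi$. The shortest prefix of a long string $y$ that lies in $G_\varphi$ has length $D+\varphi(y_1\cdots y_D)$.

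The construction has positive integer parameters $\kappa$, $b\ge\kappa^4$ and $D$. Put
$$R=\kappa^8b,\qquad \nu=sRb,\qquad \mu=\nu+R\left(D+\tfrac12\right).$$
Choose a random string $u$ of length $Rb$ by dividing its positions into *blocks* of length $\kappa^2$ and filling each block with copies of one independent uniform letter. Cut $u$ into $R$ *pieces* $u^1,\dots,u^R$ of length $b$. Given tables $\varphi_1,\dots,\varphi_R$, let
$$I=\text{Ш}(u^1)\,G_{\varphi_1}\,\text{Ш}(u^2)\,G_{\varphi_2}\cdots\text{Ш}(u^R)\,G_{\varphi_R}.$$
The target is
$$L=I[H_1]\oplus\cdots\oplus I[H_d],$$
where the nonincreasing functions $H_j$ will be specified later. By Lemma 2, $L\in\mathcal C_d$.

The same lemma describes the *completion time* $T=T_I(X)$. For $i=1,\dots,R$, match $u^i$ greedily, evaluate $\varphi_i$ on the next $D$ letters to obtain a bit $c_i$, and skip $D+c_i$ letters.

For example, take binary pieces $00$ and $11$, with $D=2$ and $X=0101001100\cdots$. The first piece is matched at position 3. Depending on $\varphi_1(10)$, the scan resumes after position 5 or after position 6. Both scans finish the second piece at position 8, so here the effect of the table disappears. The analysis must show that such effects survive often enough.

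We draw the tables independently from one of two distributions.

* A *uniform table* has independent fair bits as its entries.
* An *additive table* is $\varphi(y)=\bigoplus_{r=1}^D a_r(y_r)$, where the maps $a_r:\Sigma\to\{0,1\}$ are independent and uniformly random. Its entries are pairwise independent fair bits.

With additive tables, $I$ has a deterministic automaton with $O(Rb+RD)$ states, since only a running parity is needed to evaluate a table.

Each table is consulted once, at an entry determined by $X$, $u$ and the earlier tables. So under either distribution, $c_1,\dots,c_R$ are independent fair coins conditional on $(X,u)$. The time spent matching is a sum of $Rb$ independent geometric variables of mean $s$, independent of the coins. Hence
$$\mathbf ET=\mu,\qquad\mathrm{Var}\,T=\sigma^2\nu+R/4.\tag{3}$$

For fixed $u$, let $\theta(x)$ be the probability over the tables that $x\in L$. It is the same for both table distributions. Put
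$$e^*=\mathbf E_{u,\,x\sim P_n}\min\{\theta(x),\,1-\theta(x)\}.$$
A hypothesis that is independent of the tables, given $u$, has expected error at least $e^*$.

**Lemma 10** *With uniform tables, a query learner of cost $Q$ has expected error at least $e^*-nRQs^{-D}$. With additive tables and a suitable valid oracle, an SQ learner of cost $Q$ has expected error at least $e^*-n^2Q^3s^{-D}$. Both bounds hold even if the learner is given $u$.*

**Proof** The label of a string is determined by at most one entry of each table. With each example or membership query, reveal those entries. At most $RQ$ entries are revealed, and conditional on the transcript the others remain independent and fair.

Resample the revealed entries. The resulting tables are independent of the transcript, so the hypothesis has expected error at least $e^*$ against the resulting target. The old and new targets agree on a fresh example unless one of its factors indexes a revealed entry. This has probability at most $nRQs^{-D}$, proving the first claim.

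For the second claim we use a second moment argument, as in Blum et al. (1994). Fix $u$, and let $f$ be the random label function. If $x$ and $x'$ have no common factor of length $D$, their scans consult distinct entries of each table. Pairwise independence then makes $f(x)$ and $f(x')$ independent. Two independent examples have such a common factor with probability at most $n^2s^{-D}$.

Write a statistical query as $g_0(x)+yg_1(x)$, with $|g_1|\le1$. The variance of its true value over the tables is
$$\mathbf E_{x,x'}\big[g_1(x)g_1(x')\,\mathrm{Cov}(f(x),f(x'))\big]\le n^2s^{-D}.$$
Let the oracle return the mean over the tables whenever that answer is valid, and the true value otherwise. Consider the run in which every answer is the mean. Its hypothesis is independent of the tables. By Chebyshev's inequality and a union bound, the actual run differs from it with probability at most $Q\cdot Q^2n^2s^{-D}$. ■

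### 4.2 Analyzing the Completion Time

The coins contribute only $R/4$ to the variance in (3). Nevertheless, when they are hidden, knowing both $X$ and $u$ reveals almost nothing about $T$ on the scale $\sqrt\nu$. Define
$$\Delta=\sup_z\left|\Pr\Big[\frac{T-\mu}{\sigma\sqrt\nu}\le z\ \Big|\ X,u\Big]-\Phi(z)\right|.$$

**Lemma 11** *For every $\eta>0$ there is $\kappa$, depending only on $s$ and $\eta$, such that $\mathbf E\Delta\le\eta$ for all $b\ge\kappa^4$ and all $D\ge1$.*

The proof compares two scans of the same string, a standard device for random walks in a random environment (Bolthausen and Sznitman, 2002). The scans can merge and are occasionally separated by their coins, much like the sticky motions studied by Howitt and Warren (2009).

**Proof** It suffices to show that $\mathbf E\Delta\to0$ along every sequence of parameters with $\kappa\to\infty$ and $b\ge\kappa^4$.

Run two scans with the same $X$ and $u$ and with independent coins. Denote their completion times by $T$ and $T'$. Let $J_t$ and $J'_t$ count the letters of $u$ that they have matched after reading $t$ letters of $X$. The first scan is *active* at time $t$ if it is about to compare $X_{t+1}$ with $u_{J_t+1}$, and similarly for the second. Define
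$$v_t=s\,\mathbf 1[u_{J_t+1}=u_{J'_t+1}]-1$$
when both scans are active, and $v_t=0$ otherwise. Put $V=\sum_t v_t$.

*Step 1: It suffices to prove $\mathbf E|V|=o(\nu)$.* Let $\xi_t=1-s\,\mathbf 1[X_{t+1}=u_{J_t+1}]$ when the first scan is active, and $\xi_t=0$ otherwise. Define $\xi'_t$ likewise. Then
$$T-\mu=\sum_t\xi_t+\sum_i\left(c_i-\tfrac12\right),$$
and the last sum has variance $R/4=o(\nu)$.

Reveal $u$ and all the coins first, and then reveal $X$ one letter at a time. The variables $\xi_t$ and $\xi'_t$ are bounded martingale differences. Each has conditional variance $\sigma^2$ while its scan is active, and their conditional covariance is $v_t$. The active time of each scan, divided by $\nu$, tends to $1$ in probability.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Chapter 3). If the increments are bounded by constants tending to zero, and the sum of their conditional variances tends in probability to a constant $v$, then their sum tends in distribution to a centered normal variable of variance $v$. Our sums have finitely many nonzero terms almost surely, so they may be truncated at sufficiently large deterministic times.

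Suppose $\mathbf E|V|=o(\nu)$. Applying the theorem to each linear combination of $\xi_t/\sqrt\nu$ and $\xi'_t/\sqrt\nu$ shows that $(T-\mu,\,T'-\mu)/(\sigma\sqrt\nu)$ tends in distribution to $(Y,Z)$.

Let $F(z)$ be the conditional probability in the definition of $\Delta$. The scans are independent given $(X,u)$, so $\mathbf EF(z)\to\Phi(z)$ and $\mathbf EF(z)^2\to\Phi(z)^2$. Thus $F(z)\to\Phi(z)$ in probability for every $z$. Since $F$ is monotone and $\Phi$ is continuous, $\mathbf E\Delta\to0$.

*Step 2: The scans are rarely close.* Put $\tau=\kappa^3$. Call a time $t$ *close* if both scans are active in the same piece and $|J_t-J'_t|\le\tau$. Let $E_i$ be the event that a close time occurs in piece $i$.

In this step, reveal $u$ first. Then reveal the letters and coins one at a time, each coin immediately after its scan completes the corresponding piece.

While both scans are active in piece $i$, the difference $J_t-J'_t$ is a martingale with steps of size at most one, and it is absorbed at zero. Hence its absolute value is also a martingale. Start it at the first close time in piece $i$, and stop it when either scan completes that piece. By optional stopping and Markov's inequality, its final value is at most $2\tau$ with conditional probability at least $1/2$. Let $E_i^*\subseteq E_i$ be the event that this happens. Then $\Pr[E_i]\le2\Pr[E_i^*]$.

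Let $W$ be the martingale of conditional expectations of $T-T'$. It starts at zero. For a scan that has not finished, the conditional expectation of its completion time is
$$t+(\text{letters left in the current skip})+s\cdot(\text{unmatched letters of }u)+\left(D+\tfrac12\right)(\text{coins not yet revealed}).$$
On $E_i^*$, just before the first coin following piece $i$ is revealed, we therefore have $|W|=s|J_t-J'_t|\le2s\tau$. That coin changes $W$ by $\pm1/2$ with equal probability.

Put $A=2s\tau+1$ and $g(w)=\sqrt{w^2+A^2}$. This function is convex, and $g''\ge1/(3A)$ on $[-A,A]$. No revelation decreases $g(W)$ in conditional expectation. Each coin just described increases it by at least $1/(24A)$ in conditional expectation. Since $g(w)-g(0)\le|w|$, equation (3) gives
$$\sum_i\Pr[E_i^*]\le24A\,\mathbf E|T-T'|=O(\tau\sqrt\nu).$$

After the first close time in a piece, the first scan remains in that piece for an expected time of at most $sb$. Because $\sqrt\nu=\sqrt s\,\kappa^4b$, the expected number of close times is
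$$O(b\tau\sqrt\nu)=O(\nu/\kappa).\tag{4}$$

*Step 3: Separated scans are nearly uncorrelated.* Let $V_t=v_t+\cdots+v_{t+\tau-1}$. Call $t$ *good* if both scans are active, each has more than $\tau$ letters left in its piece, and $|J_t-J'_t|>\tau$.

Condition on $X_1,\dots,X_t$, on all the coins, and on the blocks of $u$ that meet its first $\max(J_t,J'_t)+1$ positions. This information determines whether $t$ is good, and the letters of the remaining blocks are still independent and uniform. Suppose $t$ is good and, by symmetry, that $J_t>J'_t$.

For the next $\tau$ steps, each scan advances with probability $1/s$ at every step. Define $\widehat V_t$ in the same way as $V_t$, but with $J_{t+r}$ and $J'_{t+r}$ replaced by the nominal values
$$J_t+\lfloor r/s\rfloor\quad\text{and}\quad J'_t+\lfloor r/s\rfloor,\qquad 0\le r<\tau.$$
Let $\Gamma$ be the greatest difference between an actual value and its nominal value. Doob's inequality gives $\mathbf E\Gamma=O(\sqrt\tau)$.

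A term can change only when a nominal position is within $\Gamma$ of a block boundary. There are $O(\tau/\kappa^2)=O(\kappa)$ relevant boundaries, and each nominal position is used at most $s$ times. Consequently,
$$\mathbf E|V_t-\widehat V_t|=O(\kappa\sqrt\tau)=O(\kappa^{5/2}).$$

The second scan is more than $\tau$ positions behind, so the letters at all of its nominal positions have been revealed. Group the terms of $\widehat V_t$ by the block containing the nominal position of the first scan. There are $O(\kappa)$ groups, each with a sum of absolute value $O(\kappa^2)$. Except for the first, these sums are independent and have mean zero, because each depends on its own unrevealed uniform letter. Thus $\mathbf E|\widehat V_t|=O(\kappa^{5/2})$. At every good time, therefore, the conditional expectation satisfies
$$\mathbf E|V_t|=O(\kappa^{5/2}).\tag{5}$$

*Step 4: Summing over time.* If $t$ is not good and $V_t\ne0$, then one of the following holds.

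* A scan is skipping and has fewer than $\tau$ letters left to skip. There are at most $2R\tau$ such times.
* A scan is active and has at most $\tau$ letters left in its piece. The expected number of such times is at most $2sR\tau$.
* The time $t$ is close.

Since $b\ge\kappa^4$, we have $R\tau=O(\nu/\kappa)$. Together with (4), this bounds the expected number of these times by $O(\nu/\kappa)$. At each of them $|V_t|\le s\tau$. The expected number of good times is at most $\nu$.

Every $v_t$ with $t\ge\tau-1$ occurs in exactly $\tau$ of the sums $V_0,V_1,\dots$. Hence, by (5),
$$\mathbf E|V|\le s\tau+\frac1\tau\sum_t\mathbf E|V_t|=O(\nu/\kappa)+O(\nu\kappa^{5/2}/\tau)=O(\nu/\sqrt\kappa).$$
By Step 1, this proves the lemma. ■

### 4.3 Proof of Theorem 9

**Proof** Let $\gamma=(\alpha_{s,d}-\varepsilon)/5$ and $\eta=\gamma/(2d)$. Choose $h$ with
$$\mathbf E\min\{q_h(Y),1-q_h(Y)\}\ge\alpha_{s,d}-\gamma.$$
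Take $\kappa$ from Lemma 11, and set
$$b=\left\lfloor\kappa^{-4}\sqrt{(1-\eta)n/s}\right\rfloor,\qquad D=\left\lfloor\frac{\eta n}{2R}\right\rfloor.$$
For large $n$ we have $b\ge\kappa^4$. Also $\nu/n\to1-\eta$ and $\mu/n\to1-\eta/2$, and both $R$ and $D$ are $\Theta(\sqrt n)$. Define
$$H_j(m)=n-\mu+\sqrt n\,h_j\!\left(\frac{m-n}{\sqrt n}\right)\quad\text{for }m<2n,$$
and $H_j(m)=-\infty$ for $m\ge2n$. These functions are nonincreasing.

By (3), the event $T\le N<2n$ has probability $1-o(1)$. On this event, writing $t=(N-n)/\sqrt n$,
$$X_1\cdots X_N\in I[H_j]\iff\frac{T-\mu}{\sqrt n}\le t-h_j(t).$$
The probability that an odd number of these inequalities hold is an alternating sum of $d$ values of the conditional distribution function of $(T-\mu)/\sqrt n$. For large $n$, that function is uniformly within $\Delta+\eta$ of the distribution function of $\sigma Z$. Here $\eta$ covers the change of scale from $\sqrt\nu$ to $\sqrt n$. Therefore
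$$\mathbf E\,|\theta(X_1\cdots X_N)-q_h(t)|\le2d\eta+o(1)=\gamma+o(1).$$

The variable $t$ tends in distribution to $Y$, and $q_h$ is continuous almost everywhere. It follows that
$$e^*\ge\alpha_{s,d}-2\gamma-o(1)=\varepsilon+3\gamma-o(1).$$

A learner of cost $Q$ and error $\varepsilon$ yields one of cost $Q'=O(Q)$ and expected error at most $\varepsilon+\gamma$. In either model, Lemma 10 then forces $n^2R(Q')^3s^{-D}\ge\gamma$ for large $n$. Hence $Q\ge\exp(c\sqrt n)$ for some $c>0$.

It remains to count states when the tables are additive. The ideal $I$ has an automaton with $O(n)$ states. An automaton for $L$ stores the length, capped at $2n$, together with the state of this automaton before completion or the capped completion time afterward. This takes $O(n^2)$ states. When $d=1$, take $h_1=0$ and use $H_1=n-\mu$ at all lengths. The error calculation is unchanged, and a single counter after completion suffices, giving $O(n)$ states. ■

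## 5. Dependence on the Level and the Accuracy

Lemma 11 holds for every table length $D$. We can therefore shorten the matching phases and devote a constant fraction of the string to fewer, larger tables. This gives a lower bound in which $d$ and $\varepsilon$ may vary with $n$.

**Theorem 12** *For every $s\ge2$ there are constants $c,\varepsilon_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $d/\sqrt n\le\varepsilon\le\varepsilon_0$, then every query learner and every SQ learner that learns $\mathcal C_d$ to error $\varepsilon$ under $P_n$ has cost at least $\exp(cd\sqrt n/\varepsilon)$. For SQ learners this holds even for targets with deterministic automata of $O(n)$ states.*

**Proof** Take $\kappa$ from Lemma 11 with $\eta=10^{-4}$. Let $\rho=\varepsilon\sqrt n/d\ge1$, and let $C$ be an absolute constant chosen below. Set
$$b=\max\{\kappa^4,\lceil C\rho\rceil\},\qquad D=\left\lfloor\frac n{4R}\right\rfloor,\qquad\Lambda=\lceil\sigma\sqrt\nu\rceil.$$
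Then $\Lambda\ge C\rho$, while $R$, $\sqrt\nu$ and $\Lambda$ are all $O(\rho)$. If $\varepsilon_0$ is small enough, it follows that
$$(d+1)\Lambda\le\sqrt n,\qquad\mu\le n/2,\qquad D=\Omega(d\sqrt n/\varepsilon).$$
Use the constant functions $H_j=n-\mu+j\Lambda$. With additive tables, the target has an automaton with $O(n)$ states.

Condition on $N=n+j\Lambda+r$, where $1\le j\le d$ and $0\le r<\Lambda$. The example lies in exactly $j$ of the ideals $I[H_i]$ when $T-\mu\in(r-\Lambda,r]$, and in exactly $j-1$ of them when $T-\mu\in(r,r+\Lambda]$. The requirement $T\le N$ holds automatically in both cases. Thus the two intervals give opposite labels.

After division by $\sigma\sqrt\nu$, each interval has length at least $1$ and lies in $[-2,4]$. Its normal measure is therefore at least $\Phi(4)-\Phi(3)>10^{-3}$. At these lengths,
$$\min\{\theta(x),1-\theta(x)\}\ge10^{-3}-2\Delta.$$

There are $d\Lambda$ such lengths, all in $[n,n+\sqrt n]$. By Stirling's formula, each has probability at least $c_0/\sqrt n$ for an absolute constant $c_0>0$. Since $N$ is independent of $\Delta$,
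$$e^*\ge8\cdot10^{-4}\,c_0\,\frac{d\Lambda}{\sqrt n}\ge8\cdot10^{-4}\,c_0\,C\varepsilon.$$
Choose $C$ so that the right side is at least $3\varepsilon$.

A learner of cost $Q$ and error $\varepsilon$ yields one of cost $Q'=Q\cdot\mathrm{poly}(n)$ and expected error at most $2\varepsilon$. By Lemma 10, $n^2R(Q')^3s^{-D}\ge\varepsilon$. Thus $Q\ge s^{D/3}/\mathrm{poly}(n)$, which proves the theorem because $D=\Omega(d\sqrt n/\varepsilon)$. ■

## 6. Discussion

For uniform letters and Poisson lengths, each level of the piecewise-testable hierarchy has a sharp threshold in accuracy. Above the critical error, a constant number of examples suffices. Below it, the cost of any positive constant error lies between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt n\log n))$. Principal ideals govern both sides of the threshold. Among shuffle ideals they are asymptotically the hardest to predict from length, and inserting secret one-letter delays into them leaves a learner of smaller cost with essentially nothing else to use.

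Several questions remain. The logarithmic gap in the exponent is open, and we have no closed form for $\alpha_{s,d}$ when $d\ge2$. We have not determined the critical error for nonuniform letter distributions, where letter counts may be more informative than length.

Our hard targets have exponentially many generators, even when their automata are small. The results therefore do not decide whether unions or Boolean combinations of a constant number of principal ideals are learnable in polynomial time under the uniform distribution. For unions, Theorem 8 gives only a subexponential bound.
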